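# Private Learning on Split Records: Oblivious Transfer or No Cryptography at All

Claude

*Autonomous unpublished manuscript*

**Abstract.** A company holds its customers' features, a regulator holds their protected attributes, and each must keep its data differentially private from the other. Secure multiparty computation lets them match a trusted curator, which can save exponentially many records over protocols that use no cryptography. We ask whether weaker cryptography can give such savings, and show that it cannot, for any statistical task. Every computationally private protocol either implies infinitely-often oblivious transfer, or can be simulated on every data distribution by an *unconditionally* private protocol with polynomially more records. Earlier reductions to oblivious transfer treated particular functions, such as XOR and the inner product. Both cases arise in algorithmic fairness. Training a classifier that is fair to a rich class of subgroups needs no cryptography, while auditing a rich class of models from few records implies standard oblivious transfer.

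## 1 Introduction

A lender may be required to treat racial groups equally while being forbidden to collect race. One response is to leave the protected attributes with a regulator and to train models by secure multiparty computation (MPC) [VB17, KGK+18]. Jagielski et al. [JKM+19] observed that MPC does not stop the trained model from leaking those attributes. They gave fair learning algorithms with differential privacy [DMNS06], which can in turn be run under MPC.

Their work shows that MPC is not sufficient. We ask when it is necessary. Differential privacy tolerates some leakage, so one might hope to achieve it with much weaker tools, such as one-way functions or key agreement. We require privacy for both halves of each record, since otherwise the company could simply send its data to the regulator.

**Cryptography can help enormously.** The gain is not limited to a better error rate.

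*Example. The regulator and the company each hold $k$ bits per person. They want to know whether some parity of the company's bits is a proxy for some parity of the regulator's bits. A trusted curator, and hence MPC, can decide this privately from $O(k)$ records. Without oblivious transfer, $\Omega(2^k)$ records are needed (Theorem 4.8).*

**Our approach: simulate or extract.** Oblivious transfer (OT) is the primitive that is complete for MPC. We give one cryptography-free protocol that tries to imitate an arbitrary private protocol, and identify the only obstacle to its success. We then show that any protocol which overcomes this obstacle yields OT.

### 1.1 Our Results

Let $\Pi$ be any $\epsilon$-computationally private two-party protocol on $n$ records, with any number of rounds. Let $L$ be the number of bits in a record and an output together.

> **Main theorem** (Theorem 4.6). Either infinitely-often OT exists, or for every $\eta$ there is an unconditionally $\epsilon'$-private protocol on $\mathrm{poly}(ne^\epsilon/\eta)\cdot L^3/\epsilon'^2$ records whose output is within total variation distance $\eta$ of the output of $\Pi$, on i.i.d. records from every distribution.

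The theorem reproduces the output distribution. It therefore covers learning, testing, estimation, query release and synthetic data, under any promise on the distribution. Up to polynomial factors in the sample size, no assumption weaker than infinitely-often OT helps with any of these tasks.

| Task | Records that suffice without cryptography | What implies OT |
|---|---|---|
| Any task with a computationally private protocol on $n$ records | $\mathrm{poly}(n)L^3$, if infinitely-often OT does not exist | Any larger gap (infinitely-often OT) |
| Auditing $d$ orthogonal models against $d$ orthogonal subgroups | $O(d\log d/\epsilon^2)$ | Using at most $cd/\epsilon^2$ records (standard OT) |
| Learning $\mathcal H$ under equalized odds for subgroups $\mathcal G$, to accuracy $\alpha$ | $\widetilde O(L\log(\lvert\mathcal G\rvert\lvert\mathcal H\rvert)/(\alpha^8\epsilon^2))$ | OT is not needed |

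*Table 1: Summary of results for $\epsilon\le1$. Here $c>0$ is a universal constant.*

The main theorem has the following limits.

- The exponent of the polynomial is universal but large.
- The simulator is efficient in records, but not in time as a function of $n$ and $L$.
- The task and the sample size are fixed while the security parameter grows.
- The OT it produces works for infinitely many security parameters. Section 4.1 removes this qualification for auditing.

### 1.2 Related Work

Dwork and Nissim [DN04] began the study of privacy for vertically partitioned data. Computational differential privacy is due to [BNO08, MPRV09], and McGregor et al. [MMP+10] separated it from unconditional privacy for two parties. Vadhan [Vad17] asked which assumption such separations require.

For XOR of two bits, accurate private protocols imply OT [GKM+16, HMSS19]. For the inner product, error $o(\sqrt n)$ implies key agreement [HMST22], and error below a small constant times $n^{1/6}$ implies OT [HMS+25]. The last two papers both ask for a characterization that covers more, or all, functionalities. We give one for statistical tasks, up to polynomial factors. It does not subsume their results, which concern polynomial gaps.

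We use several known ideas.

- Our simulator uses private multiplicative weights [HR10] and nets of small samples [BLR08]. It is in the spirit of the equivalence between local privacy and statistical queries [KLN+11], and of Feldman's characterization of the latter [Fel17].
- Lemma 4.1 is a robust form of Kilian's completeness theorem for AND [Kil91].
- Lemma 4.2 adapts the distillation argument of [HMSS19], which builds on [CK88, Mau93], to a second-moment bound on leakage.
- Lemma 4.4 is a computational analogue of the cut-and-paste lemma [BJKS04].
- Running a distinguisher inside an honest protocol, at the price of an infinitely-often conclusion, follows [HNO+18].

## 2 Model and Preliminaries

A record is a pair $z=(a,x)$ in a finite set $\mathcal Z=\mathcal A\times\mathcal X$ with $|\mathcal Z|\ge2$. The regulator holds $a_1,\dots,a_n$. The company holds $x_1,\dots,x_n$, which include any labels. The last message of a protocol is its public output, and lies in a finite set $\mathcal O$. The parties are semi-honest. A party's *view* consists of its input, its coins and the transcript.

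A *task* specifies a set of acceptable outputs for each distribution $P$ on $\mathcal Z$. A protocol solves it with probability $p$ if, for every $P$, its output on i.i.d. records from $P$ is acceptable with probability at least $p$.

### 2.1 Notations

- $L=\log_2(|\mathcal Z||\mathcal O|)$, and $\langle F,P\rangle=\sum_zF(z)P(z)$. Total variation distance is $\mathrm{TV}$.
- A *channel* $M$ maps $\mathcal Z^n$ to distributions on $\mathcal O$. Its output law on $n$ i.i.d. records from $P$ is $M(P)$.
- PPT means uniform probabilistic polynomial time in the security parameter $\kappa$. Limits and $o(1)$ terms refer to $\kappa\to\infty$ with everything else fixed.
- Two sequences of random variables are *$t$-indistinguishable* if every PPT algorithm distinguishes them with advantage at most $t+o(1)$.

### 2.2 Differential Privacy

**Definition 2.1.** A PPT protocol is *$(\epsilon,\delta)$-computationally differentially private* (CDP) if the following holds for each party. Let $V,V'$ be its views on two inputs that differ in one entry held by the other party. Then for every PPT algorithm $D$,
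$$\Pr[D(V)=1]\le e^\epsilon\Pr[D(V')=1]+\delta+o(1).$$
A protocol with no security parameter is *unconditionally $\epsilon$-private* if $\Pr[V\in E]\le e^\epsilon\Pr[V'\in E]$ for all such $V,V'$ and all events $E$.

The usual definition, with negligible slack, implies Definition 2.1 with $\delta=0$.

We use the exponential mechanism [MT07]. Given $k$ options whose scores have sensitivity $\Delta$, it is $\epsilon$-private. With probability $1-\beta$, it selects an option whose score is within $(2\Delta/\epsilon)\ln(k/\beta)$ of the maximum.

### 2.3 Oblivious Transfer

In OT, a sender has bits $m_0,m_1$, and a receiver with a bit $c$ learns $m_c$. The sender's view hides $c$, and the receiver's view hides $m_{1-c}$. We say that *OT exists on* $I\subseteq\mathbb N$ if a PPT protocol achieves this against semi-honest PPT adversaries, with errors negligible over $\kappa\in I$. Standard OT has $I=\mathbb N$. *Infinitely-often OT* (io-OT) has $I$ infinite.

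**Theorem 2.2** (OT amplification [Wul07, Chapters 6–7]). *There is a universal $\eta_0>0$ with the following property. Suppose a PPT protocol without inputs gives bits $(m_0,m_1)$ to a sender and $(c,y)$ to a receiver. Suppose that for every PPT guesser and all large $\kappa\in I$:*

1. *$\Pr[y\ne m_c]\le\eta_0$;*
2. *$c$ is guessed from the sender's view with probability at most $1/2+\eta_0$;*
3. *$m_{1-c}$ is guessed from the receiver's view with probability at most $1/2+\eta_0$.*

*Then OT exists on $I$.*

Wullschleger also gives the guessers the bit $y\oplus m_c$, which helps them by at most $\eta_0$. His reduction is uniform and works at each security parameter separately, so it applies on any infinite $I$.

## 3 Private Protocols without Cryptography

Our protocol maintains a public estimate $B$ of the data distribution. To test the estimate, one party reveals a noisy bit about each record. The other party privately searches for a function of its own data that correlates with these bits more than $B$ predicts.

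A *probe* is a function $s$ from $\mathcal A$ or from $\mathcal X$ to $[-1,1]$. Let $\omega$ be a finitely supported distribution over probes. A *regulator test* for $\omega$ is a function
$$F(a,x)=\sum_{s\text{ on }\mathcal X}\omega(s)\,u_s(a)\,s(x),\qquad |u_s|\le1 .$$
*Company tests* are defined symmetrically. All tests satisfy $|F|\le1$.

> **Algorithm 1: Probe-and-update**
>
> **Input:** $\epsilon\le1$ and $\tau,\beta\in(0,1/2)$. For each distribution $B$, a public probe distribution $\omega_B$ and a public set $\mathcal T(B)$ of at most $2^\ell$ tests for it.
>
> Let $B$ be uniform. Repeat at most $T=\lceil32\ln|\mathcal Z|/\tau^2\rceil+1$ times:
>
> 1. Take $m$ fresh records, and publicly draw a probe $s_j\sim\omega_B$ for each. When $s_j$ is a probe on $\mathcal X$, the company sends a random sign $r_j$ with mean $\epsilon s_j(x_j)/3$.
> 2. The regulator gives each regulator test $F\in\mathcal T(B)$ the score $\frac{3}{\epsilon m}\sum_ju_{s_j}(a_j)r_j-\langle F,B\rangle$, summing over the signs it received. It gives the option "stop" the score $\tau/2$. It announces an option chosen by the $\epsilon$-private exponential mechanism.
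> 3. Repeat steps 1–2 on $m$ more fresh records with the roles exchanged.
> 4. If both parties said "stop", halt. Otherwise take an announced test $F$, multiply $B$ by $e^{\tau F/4}$, and normalize.
>
> **Output:** $B$.

**Theorem 3.1.** *Algorithm 1 is unconditionally $\epsilon$-private. For a suitable $m$, it uses*
$$O\!\left(\frac{\log|\mathcal Z|\,(\ell+\log(T/\beta))}{\tau^4\epsilon^2}\right)$$
*i.i.d. records from $P$, and with probability $1-\beta$ its output satisfies $\langle F,P-B\rangle<\tau$ for all $F\in\mathcal T(B)$.*

The obstacle to this approach is a family of alternatives to $B$ that no single probe detects well.

**Definition 3.2** (Hidden ensemble). An *ensemble* consists of a distribution $B$ on $\mathcal Z$ and distributions $P_v$ indexed by a finitely supported random variable $v$. Put $U_v=P_v-B$. The ensemble is *$\tau$-hidden* if, for all sign functions $s$ on $\mathcal X$ and $s'$ on $\mathcal A$,
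$$\mathbb E_v\sum_a\Big|\sum_xU_v(a,x)s(x)\Big|\le\tau,\qquad \mathbb E_v\sum_x\Big|\sum_aU_v(a,x)s'(a)\Big|\le\tau .$$

The next theorem shows that there is no other obstacle.

**Theorem 3.3** (Simulation). *Let $\tau,\theta\in(0,1/2)$. Let $M$ be a channel whose output probabilities change by a factor of at most $\Gamma$ when one record changes. Suppose every $\tau$-hidden ensemble satisfies $\mathbb E_v\mathrm{TV}(M(P_v),M(B))<\theta$.*

*Then for each $\epsilon\le1$ there is an unconditionally $\epsilon$-private protocol on $\mathrm{poly}(n,\Gamma,1/\tau,1/\theta)L^3/\epsilon^2$ records whose output law is within $3\theta$ of $M(P)$ for every $P$.*

The proofs are in Appendix B.

## 4 From Computational Privacy to Oblivious Transfer

We now show that, unless io-OT exists, a CDP protocol cannot react to a hidden ensemble either. The proofs are in Appendix C. We use two sufficient conditions for OT, in which $c_1,c_2>0$ are universal constants.

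**Lemma 4.1** (Weak AND). *Consider a PPT protocol in which a sender inputs a bit $b$, and a receiver inputs a bit $b'$ and privately outputs a bit. Suppose that:*

- *for every input and all large $\kappa\in I$, the output is $bb'$ except with probability $c_1$;*
- *a party whose own input is $0$ has $c_1$-indistinguishable views for the two inputs of the other party.*

*Then OT exists on $I$.*

**Lemma 4.2** (Weak correlation). *Suppose a PPT protocol without inputs gives each party a sign. Let $J$ be the product of the signs, and suppose $\mathbb EJ\ge\xi>0$ for $\kappa\in I$. Suppose that for each party's view $W$ and every estimable $f$ with $|f|\le1$,*
$$|\mathbb E[f(W)J]|\le\rho\sqrt{\mathbb Ef(W)^2}+\delta+o(1).\tag{1}$$
*If $\rho^2\le c_2\xi$ and $\delta\le c_2\xi$, then OT exists on $I$.*

Here *estimable* means efficiently computable to any constant precision (Appendix A). The correlation $\xi$ need only exceed the *square* of the leakage $\rho$.

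Fix an $(\epsilon,\delta)$-CDP protocol $\Pi$ on $n$ records. Call an ensemble *$\nu_0$-regular* if its probabilities are rational, and $B$ and all $P_v$ have the same marginals $\mu$ on $\mathcal A$ and $\nu$ on $\mathcal X$, with $\mu,\nu\ge\nu_0>0$ pointwise.

For $S\subseteq[n]$ and a bit $b$, consider the following experiment. Draw $v$. Draw the records in $S$ independently from $P_v$ if $b=1$, and from $B$ if $b=0$. Draw the other records independently from $B$, and run $\Pi$. A party's *observation* is
$$\mathrm{Obs}^b(S)=(v,\ \text{all records outside }S,\ \text{the party's view of }\Pi).$$
Call $S$ *$R$-quiet* if, for both parties, $R$ independent copies of $\mathrm{Obs}^1(S)$ are $(c_1/3)$-indistinguishable from $R$ independent copies of $\mathrm{Obs}^0(S)$. Each copy has its own $v$.

**Lemma 4.3** (One record). *Suppose io-OT does not exist, and the ensemble is $\nu_0$-regular and $\tau$-hidden with $0<\tau\le1$. Put $\zeta=c_1/(3R)$. If*
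$$e^{2\epsilon}\sqrt{2\tau}\le c_2\zeta\qquad\text{and}\qquad\delta\le c_2\nu_0\zeta\sqrt{2\tau}/4,$$
*then every singleton is $R$-quiet.*

One cannot extend this to $n$ records by replacing them one at a time. Lemma 4.3 needs the other records to be independent of $v$. Once several records come from $P_v$, the protocol might learn $v$ and choose its probes accordingly. Instead we let each party control half of the replaced records. If neither half is noticeable alone but both together are, then the parties have computed an AND.

**Lemma 4.4** (Doubling). *Suppose io-OT does not exist and the ensemble is regular. There is a universal integer $C_0$ such that, if disjoint sets $S_1,S_2$ are $C_0R$-quiet, then $S_1\cup S_2$ is $R$-quiet.*

Only $\lceil\log_2n\rceil$ doublings are needed, so the total loss is polynomial in $n$. Let $M_\kappa$ be the channel from the inputs of $\Pi$ to its output.

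**Theorem 4.5.** *There is a universal $C_1$ such that the following holds if io-OT does not exist. Let $\theta\in(0,1/2)$, $\tau=(\theta/(ne^\epsilon))^{C_1}$ and $\delta\le2^{-L}\tau^3$. Then every $\tau$-hidden ensemble satisfies*
$$\limsup_\kappa\ \mathbb E_v\,\mathrm{TV}(M_\kappa(P_v),M_\kappa(B))\le\theta .$$

Together with Theorem 3.3, this gives our main result.

**Theorem 4.6** (Simulation or OT). *There is a universal $C$ such that the following holds if io-OT does not exist. Let $\eta\in(0,1/2]$, $\epsilon'\in(0,1]$ and $K=ne^\epsilon/\eta$. Let $\Pi$ be an $(\epsilon,\delta)$-CDP protocol on $n$ records, with $\delta\le2^{-L}K^{-C}$.*

*Then for all large $\kappa$ there is an unconditionally $\epsilon'$-private protocol on at most $K^CL^3/\epsilon'^2$ records whose output law is within total variation distance $\eta$ of $M_\kappa(P)$, for every distribution $P$.*

The condition on $\delta$ admits protocols whose sample size is polynomial in $\log(1/\delta)$.

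**Corollary 4.7.** *Suppose a protocol as in Theorem 4.6 solves a task with probability $p$ for infinitely many $\kappa$. If no unconditionally $1$-private protocol solves the task with probability $p-\eta$ from $K^CL^3$ records, then io-OT exists.*

Conversely, OT lets the parties emulate any private curator with no additional records [GMW87, BNO08].

### 4.1 An Extension: Standard OT from Fairness Audits

Let $\mathcal G$ be a class of subgroups on $\mathcal A$ and $\mathcal H$ a class of models on $\mathcal X$, both written as sign functions. An *audit* must answer "pass" when $A$ and $X$ are independent. It must answer "fail" when $\mathrm{Cov}(g(A),h(X))\ge1/2$ for some $g\in\mathcal G$ and $h\in\mathcal H$, which is a gross violation of statistical parity.

**Theorem 4.8.** *There is a universal $c>0$ with the following property. Suppose each of $\mathcal G$ and $\mathcal H$ contains $d$ functions that have mean zero and are pairwise orthogonal under some rational distribution. Suppose an $(\epsilon,\delta)$-CDP protocol on $n$ records solves the audit with probability $2/3$ for all large $\kappa$. If $(e^\epsilon-1)^2n\le cd$ and $n\delta\le c$, then standard OT exists.*

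For $|\mathcal G|=|\mathcal H|=d$ and $\epsilon\le1$, this is tight up to a factor of $\log d$. The regulator sends randomized responses for each $g$ on a separate batch of $O(\log d/\epsilon^2)$ records. The company then releases the largest estimated covariance with Laplace noise. A curator needs only $O(\log d+1/\epsilon)$ records in total.

### 4.2 A Separation: Fair Learning vs. Auditing

Training one fair model can be exponentially easier than auditing all models. Write the company's half of a record as $(X,Y)$ with $Y\in\{0,1\}$. Let $\mathcal G$ and $\mathcal H$ now be $\{0,1\}$-valued, and let $\mathcal H$ contain a constant classifier. For $Q\in\Delta(\mathcal H)$ write $Q(x)=\mathbb E_{h\sim Q}h(x)$, and let $1_y$ indicate $Y=y$. Following [KNRW18], define
$$\mathrm{viol}_{g,y}(Q)=\mathbb E[g1_yQ]-\frac{\mathbb E[g1_y]\,\mathbb E[1_yQ]}{\mathbb E[1_y]},\qquad\text{with }0/0=0 .$$
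This is the disparity in false or true positive rate on subgroup $g$, weighted by its mass. Call $Q$ *$\gamma$-fair* if all these quantities are at most $\gamma$ in absolute value.

**Theorem 4.9.** *Let $\gamma\ge0$ and $\alpha,\epsilon\in(0,1]$. There is an unconditionally $\epsilon$-private protocol on $\widetilde O(\log|\mathcal Z|\log(2|\mathcal G||\mathcal H|)/(\alpha^8\epsilon^2))$ records that, with probability $0.99$, outputs a $(\gamma+\alpha)$-fair classifier whose error exceeds that of the best $\gamma$-fair classifier by at most $\alpha$. The classifier does not use $A$ at test time.*

The reason is that the game between a learner and an auditor [ABD+18, KNRW18, JKM+19] tells the parties which probes to use.

## A Appendix for Model and Preliminaries

We use three conventions.

**Estimable functions.** A bounded function $f(1^\kappa,\cdot)$ is *estimable* if, for every constant $t>0$, some PPT algorithm computes it within $t$ with probability $1-t$, on every input and for all large $\kappa$. Acceptance probabilities of PPT algorithms are estimable. The class is closed under continuous functions of finitely many members, and under averaging over an efficiently samplable argument.

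Definition 2.1 extends to expectations of estimable $[0,1]$-valued functions. To see this, flip a coin with the estimated bias and let $t\to0$.

**Sampling.** We draw from fixed finite distributions with algebraic probabilities, which can be done with error $2^{-\kappa}$. The coins used can be regenerated from the outcome, so we omit them from views. A *public* draw is made by one party and sent to the other.

**Retrying.** Some protocols repeat an attempt, at most $\kappa$ times, until the receiver announces acceptance. The acceptance probability will be at least a positive constant. A guesser can simulate the rejected attempts itself, so it suffices to analyze one attempt conditioned on acceptance.

**Lemma A.1.** *Run an $(\epsilon,\delta)$-CDP protocol on inputs from a fixed distribution in which $A_i$ is independent of all other entries. Let $V$ be the company's view together with all other entries, and let $A'$ be an independent copy of $A_i$. For estimable $f$ with $|f|\le1$,*
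$$\mathbb E|f(V,A_i)|\le e^\epsilon\,\mathbb E|f(V,A')|+\delta+o(1),\tag{2}$$
$$|\mathbb Ef(V,A_i)-\mathbb Ef(V,A')|\le(e^\epsilon-1)\,\mathbb E|f(V,A')|+2\delta+o(1).\tag{3}$$
*The same holds with the roles exchanged.*

*Proof.* Let $h$ be estimable with values in $[0,1]$. Condition on the other entries and on $(A_i,A')=(a,a')$. Apply privacy to $h(\cdot,a)$, comparing the runs with entries $a$ and $a'$. Now average, and use that $A_i$ and $A'$ are exchangeable. Each of $\mathbb Eh(V,A_i)$ and $\mathbb Eh(V,A')$ is then at most $e^\epsilon$ times the other, plus $\delta+o(1)$. Take $h=|f|$ for (2), and the positive and negative parts of $f$ for (3). ∎

The usual hybrid argument over $k$ steps loses a factor of $k$. With a second-moment bound at each step, it loses only $\sqrt k$.

**Lemma A.2.** *Let $(V,R_1,\dots,R_k)$ be jointly distributed. Let $R'_1,\dots,R'_k$ be efficiently samplable, and independent of each other and of $(V,R)$. Suppose that for every $i$ and every estimable $f$ with $|f|\le1$,*
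$$|\mathbb Ef(V,R_{<i},R_i)-\mathbb Ef(V,R_{<i},R'_i)|\le\rho\sqrt{\mathbb Ef(V,R_{<i},R'_i)^2}+\delta+o(1).$$
*Then $(V,R)$ and $(V,R')$ are $(3\rho\sqrt k+k\delta)$-indistinguishable.*

*Proof.* We may assume $\rho\sqrt k\le1$ and $k\delta\le1$. For a PPT distinguisher $D$, define the estimable functions
$$D_i(w,r_{\le i})=\Pr[D(w,r_{\le i},R'_{>i})=1],\qquad f_i=D_i-D_{i-1},\qquad h_i=D_i^2-D_{i-1}^2 .$$
Both $f_i$ and $h_i$ take values in $[-1,1]$, and $|h_i|\le2|f_i|$. Put $s_i=\mathbb Ef_i(V,R_{<i},R'_i)^2$ and $s=\sum_is_i$.

At the argument $(V,R_{<i},R'_i)$, the function $f_i$ has conditional mean zero given $(V,R_{<i})$. Hence $h_i=2D_{i-1}f_i+f_i^2$ has mean $s_i$ there. At the argument $(V,R_{\le i})$, the $h_i$ telescope to at most $1$. The hypothesis for the $h_i$ and Cauchy–Schwarz therefore give
$$s\le1+2\rho\sqrt{ks}+k\delta+o(1)\le2+2\sqrt s+o(1).$$
So $\sqrt s\le3$ for large $\kappa$. The advantage of $D$ equals $|\sum_i\mathbb Ef_i(V,R_{\le i})|$. By the hypothesis for the $f_i$, this is at most $\rho\sqrt{ks}+k\delta+o(1)$. ∎

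## B Appendix for Protocols without Cryptography

### B.1 Proof of Theorem 3.1

Each record belongs to one batch. One half of the record affects one random sign, whose likelihood ratio is at most $(1+\epsilon/3)/(1-\epsilon/3)\le e^\epsilon$. The other half affects one call to the exponential mechanism, with sensitivity $6/(\epsilon m)$. This proves privacy.

The score of $F$ has mean $\langle F,P-B\rangle$. Take $m=O((\ell+\log(T/\beta))/(\epsilon\tau)^2)$. By Hoeffding's inequality and the guarantee of the exponential mechanism, with probability $1-\beta$ the following hold in all rounds:

- every score is within $\tau/16$ of its mean;
- every selected option has a score within $\tau/16$ of the maximum.

On this event, a party holding a test with $\langle F,P-B\rangle\ge\tau$ does not say "stop". Also, every announced test has $\langle F,P-B\rangle\ge\tau/4$. By Hoeffding's lemma, an update decreases $\mathrm{KL}(P\|B)$ by
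$$\tfrac\tau4\langle F,P\rangle-\ln\langle e^{\tau F/4},B\rangle\ \ge\ \tfrac\tau4\langle F,P-B\rangle-\tfrac{\tau^2}{32}\ \ge\ \tfrac{\tau^2}{32}.$$
The divergence starts at no more than $\ln|\mathcal Z|$, so both parties say "stop" within $T$ rounds. At most $2Tm$ records are used. ∎

### B.2 Proof of Theorem 3.3

Fix $B$, and let $\mathcal F=\{P:\mathrm{TV}(M(P),M(B))\ge\theta\}$. If this compact set is empty, let $\mathcal T(B)$ be empty. Otherwise we construct $\omega_B$ and $\mathcal T(B)$ in three steps.

**Choosing the probes.** For a sign function $s$ on $\mathcal X$, put $\|U\|_s=\sum_a|\sum_xU(a,x)s(x)|$. Define $\|U\|_s$ symmetrically for $s$ on $\mathcal A$. Consider the vectors $(\|P-B\|_s)_s$ for $P\in\mathcal F$.

No convex combination of these vectors has all coordinates at most $\tau$, since it would give a $\tau$-hidden ensemble that contradicts the hypothesis. Separate their convex hull from the orthant of vectors with all coordinates at most $\tau$. The normal vector is nonnegative, and normalizing it gives a distribution $\omega_B$ with
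$$\mathbb E_{s\sim\omega_B}\|P-B\|_s\ge\tau\qquad\text{for all }P\in\mathcal F.\tag{4}$$
The left side equals the maximum of $\langle F+F',P-B\rangle$ over regulator tests $F$ and company tests $F'$.

**Covering by convex sets.** A *slice* is a function $z\mapsto M(o\mid z,z_{-i})$ divided by its maximum, for an output $o$, a position $i$, and values $z_{-i}$ of the other records. We omit zero functions. There are at most $n2^{nL}$ slices. Let $\|U\|_M$ be the largest value of $|\langle q,U\rangle|$ over slices $q$, and put $r=\theta/(n\Gamma)$.

Suppose $\|P-P'\|_M\le2r$. For any fixed record $z_0$,
$$\Big|\sum_z(P-P')(z)\,M(o\mid z,z_{-i})\Big|\le2r\Gamma\,M(o\mid z_0,z_{-i}).$$
Summing over $o$ and replacing the records one at a time gives
$$\mathrm{TV}(M(P),M(P'))\le nr\Gamma=\theta.\tag{5}$$
By Hoeffding's inequality and a union bound over slices, every $P$ is within $r$, in $\|\cdot\|_M$, of the empirical distribution of some $k=O(nL/r^2)$ records. So at most $2^{kL}$ closed balls of radius $r$ cover the simplex.

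**Choosing the tests.** Take any of these balls that lies inside $\mathcal F$. It is compact and convex. By (4) and the minimax theorem, a single pair $F,F'$ satisfies $\langle F+F',P-B\rangle\ge\tau$ for every $P$ in the ball. Put both tests in $\mathcal T(B)$, so that $|\mathcal T(B)|\le2^{kL+1}$.

If $\mathrm{TV}(M(P),M(B))\ge2\theta$, then by (5) every ball containing $P$ lies inside $\mathcal F$. Hence some test in $\mathcal T(B)$ has $\langle F,P-B\rangle\ge\tau/2$.

Now run Algorithm 1 with accuracy $\tau/2$ and $\beta=\theta$, and output a sample from $M(B)$. With probability $1-\theta$ we have $\mathrm{TV}(M(P),M(B))<2\theta$. The bound on the number of records follows from Theorem 3.1 with $\ell=O(n^3\Gamma^2L^2/\theta^2)$. ∎

## C Appendix for the Reductions to Oblivious Transfer

### C.1 The Two Conditions for OT

*Proof of Lemma 4.1.* The sender draws uniform bits $m_0,m_1$, and the receiver draws uniform bits $c,y$. They run four gates indexed by $(j,k)\in\{0,1\}^2$. In gate $(j,k)$ the sender inputs $\mathbf 1[k\ne m_j]$, and the receiver inputs $\mathbf 1[(j,k)=(c,y)]$. The receiver accepts if all four outputs are $0$.

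Without errors, acceptance is the event $\{y=m_c\}$. This event has probability $1/2$ and is independent of $(m_0,m_1,c)$. Actual acceptance differs from it with probability at most $4c_1$, so the two conditional laws differ by at most $8c_1$ in total variation.

Condition on $y=m_c$. Changing $c$ changes only the receiver's inputs to two gates in which the sender inputs $0$. Changing $m_{1-c}$ changes only the sender's inputs to two gates in which the receiver inputs $0$. So either guesser succeeds with probability at most $1/2+c_1+o(1)$. Theorem 2.2 applies with $c_1=\eta_0/10$. ∎

*Proof of Lemma 4.2.* Taking $f=1$ in (1) gives $|\mathbb EJ|\le\rho+\delta+o(1)$, which is at most $1/2$ if $c_2$ is small. Therefore
$$\big|\mathbb E[f\mid J=\pm1]-\mathbb Ef\big|=\frac{|\mathbb E[fJ]-\mathbb EJ\,\mathbb Ef|}{1\pm\mathbb EJ}\le4\rho\sqrt{\mathbb Ef^2}+4\delta+o(1).$$
This also holds if $f$ has an independent, efficiently samplable second argument: average over it and use Jensen's inequality. Views conditioned on $J=\pm1$ are efficiently samplable by rejection.

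Fix $k_0\ge1$ with $e^{-4k_0}\le\eta_0$, and put $m=\lceil k_0/\xi\rceil$. Run the protocol $4m$ times. By Lemma A.2, a party's views conditioned on *any* fixed values of the $4m$ products $J$ are $\iota$-indistinguishable from its unconditioned views, where
$$\iota=24\rho\sqrt m+16m\delta\le24\sqrt{2k_0c_2}+32k_0c_2.$$
Choose $c_2$ so that $\iota<\eta_0$.

Divide the runs into blocks $0$ and $1$, each of length $2m$. Within a block, let $\sigma_i$ be the sender's signs. The sender announces all products $\sigma_1\sigma_i$, so the receiver learns all $J_1J_i$. Call a block *clear* if all its $J_i$ are equal. Call it *split* if $J_i$ is constant on each half of the block, with opposite values on the two halves.

The receiver accepts if one block is clear and the other is split. The probability of this is bounded below independently of $\kappa$. Let $c$ be the clear block, $m_j$ the sender's first sign in block $j$, and $y$ the receiver's first sign in block $c$. Given acceptance, the three conditions of Theorem 2.2 hold.

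1. An error requires $J_i=-1$ throughout the clear block. Its probability is at most $((1-\xi)/(1+\xi))^{2m}\le e^{-4\xi m}\le\eta_0$.
2. The bit $c$ is uniform and is determined by the values $J_i$. The sender's whole view is a function of its $4m$ views. So it guesses $c$ with probability at most $1/2+\iota+o(1)$.
3. Condition on the products $J_1J_i$ in both blocks. The receiver's whole view is then a function of its $4m$ views. The two possible patterns in the split block are equally likely, because each has $m$ minus signs. Guessing $m_{1-c}$ amounts to guessing which pattern occurred, so it succeeds with probability at most $1/2+\iota+o(1)$. ∎

### C.2 Proof of Lemma 4.3

Suppose $\{i\}$ is not $R$-quiet. By symmetry, assume that the company can distinguish. The usual hybrid argument gives a PPT algorithm $D$ with values $\pm1$, and an infinite set $I$ on which
$$\mathbb ED(\mathrm{Obs}^1(\{i\}))-\mathbb ED(\mathrm{Obs}^0(\{i\}))\ge\zeta.\tag{6}$$
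For $\chi\in\{\pm1\}^{\mathcal X}$, define
$$\phi(v,\chi,a)=\sum_x\frac{\chi(x)\,U_v(a,x)}{\mu(a)\sqrt{\nu(x)}},\qquad\lambda=\frac{\sqrt{\nu_0}}2,\qquad\lambda'=\lambda\sqrt{2\tau}.$$
Since $\sum_x|U_v(a,x)|\le2\mu(a)$, we have $|\lambda\phi|\le1$. Also $\lambda'\le\sqrt{\nu(x)}$ for all $x$. The parties run the following protocol.

1. They draw all records except the $i$th publicly from $B$.
2. They privately and independently draw $A\sim\mu$ and $X\sim\nu$, and run $\Pi$ with $(A,X)$ as record $i$.
3. They then publicly draw $v$ and a uniform $\chi$. The company applies $D$ to its observation and obtains a private sign $o$.
4. The regulator outputs a random sign $\sigma$ with mean $\lambda\phi(v,\chi,A)$. The company draws a random sign $\sigma'$ with mean $\lambda'\chi(X)/\sqrt{\nu(X)}$, and outputs $o\sigma'$.

**Correlation.** Here $J=\sigma o\sigma'$. Averaging over $\chi$, which is independent of $(v,A,X,o)$, gives
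$$\mathbb EJ=\lambda\lambda'\,\mathbb E\Big[o\,\frac{U_v(A,X)}{\mu(A)\nu(X)}\Big].$$
The last expectation is the left side of (6). So $\mathbb EJ\ge\xi:=\lambda\lambda'\zeta$ on $I$.

**Notation for the leakage.** Fix a party and an estimable function $f$ of its whole view, with $|f|\le1$. Let $V$ be its view after step 2. Let $\bar f(V,v,\chi)$ be the conditional expectation, given $(V,v,\chi)$, of $f$ times the party's own output. Put
$$\hat f_{V,v}(x)=\mathbb E_\chi[\bar f(V,v,\chi)\,\chi(x)].$$
These functions are estimable and bounded by $1$. Bessel's and Jensen's inequalities give
$$\mathbb E\sum_x\hat f_{V,v}(x)^2\le\mathbb Ef^2.\tag{7}$$

**Leakage to the regulator.** We have $\mathbb E[fJ]=\mathbb E[o\,w(V,v,X)]$, where
$$w(V,v,x)=\lambda'\hat f_{V,v}(x)/\sqrt{\nu(x)}\in[-1,1].$$
For an independent $X'\sim\nu$, inequality (7) gives $\mathbb Ew(V,v,X')^2\le\lambda'^2\,\mathbb Ef^2$. Applying (2) for each $v$, we obtain
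$$|\mathbb E[fJ]|\le\mathbb E|w(V,v,X)|\le e^\epsilon\lambda'\sqrt{\mathbb Ef^2}+\delta+o(1).$$

**Leakage to the company.** Since $(v,\chi)$ is independent of $(V,A)$, we have $\mathbb E[fJ]=\mathbb Ew(V,A)$, where now
$$w(V,a)=\lambda\,\mathbb E_{v,\chi}[\bar f(V,v,\chi)\,\phi(v,\chi,a)]\in[-1,1].$$
Fix $V$, and let $s(a)$ be the sign of $w(V,a)$. This function does not depend on $v$, so Definition 3.2 applies to it. Put $t_v(x)=\sum_as(a)U_v(a,x)$. Since $|t_v(x)|\le2\nu(x)$,
$$\mathbb E_v\sum_x\frac{t_v(x)^2}{\nu(x)}\le2\,\mathbb E_v\sum_x|t_v(x)|\le2\tau.$$
By Cauchy–Schwarz,
$$\sum_a\mu(a)|w(V,a)|=\lambda\,\mathbb E_v\sum_x\hat f_{V,v}(x)\frac{t_v(x)}{\sqrt{\nu(x)}}\le\lambda'\Big(\mathbb E_v\sum_x\hat f_{V,v}(x)^2\Big)^{1/2}.$$
Now (2) and (7) give the same bound on $|\mathbb E[fJ]|$ as for the regulator.

Thus (1) holds with $\rho=e^\epsilon\lambda'$. We have $\rho^2/\xi=e^{2\epsilon}\sqrt{2\tau}/\zeta\le c_2$. Also $\xi=\nu_0\zeta\sqrt{2\tau}/4$, so $\delta\le c_2\xi$. Lemma 4.2 gives OT on $I$, a contradiction. ∎

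### C.3 Proof of Lemma 4.4

Suppose $S=S_1\cup S_2$ is not $R$-quiet. By symmetry, assume that the company can distinguish. Pass to an infinite set $I$ along which its two acceptance probabilities converge to limits more than $c_1/3$ apart.

Repeat the distinguisher $C_0$ times and compare the average with a fixed threshold. For a universal $C_0$, this gives a PPT algorithm $D^*$ that recovers $b$ from $C_0R$ copies of $\mathrm{Obs}^b(S)$, with error at most $c_1/3$ for large $\kappa\in I$.

We build an AND gate in which the regulator inputs $b$ and the company inputs $b'$. They perform the following steps $C_0R$ times independently.

1. They publicly draw $v$, the records outside $S$ from $B$, the entries $x_i\sim\nu$ for $i\in S_1$, and the entries $a_i\sim\mu$ for $i\in S_2$.
2. For $i\in S_1$, the regulator privately draws $a_i$ from $P_v(\cdot\mid x_i)$ if $b=1$, and from $B(\cdot\mid x_i)$ otherwise.
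3. For $i\in S_2$, the company privately draws $x_i$ from $P_v(\cdot\mid a_i)$ if $b'=1$, and from $B(\cdot\mid a_i)$ otherwise.
4. They run $\Pi$.

The company outputs the result of $D^*$ on the values $v$, the records outside $S$, and its views of $\Pi$.

The marginals of $P_v$ and $B$ agree. So the records in $S_1$ have law $P_v$ or $B$ according to $b$, and those in $S_2$ have law $P_v$ or $B$ according to $b'$.

**Privacy.** If $b'=0$, the company's entire view is a function of its copies of $\mathrm{Obs}^b(S_1)$. Indeed, it holds the entries $x_i$ for $i\in S_1$ anyway, and all other public entries belong to records outside $S_1$. Likewise, if $b=0$, the regulator's entire view is a function of its copies of $\mathrm{Obs}^{b'}(S_2)$. Quietness of $S_1$ and $S_2$ gives the privacy condition of Lemma 4.1.

**Correctness.** On inputs $(0,0)$ and $(1,1)$, the algorithm $D^*$ receives copies of $\mathrm{Obs}^0(S)$ and $\mathrm{Obs}^1(S)$ respectively. Its error is at most $c_1/3$.

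On inputs $(b,0)$, it receives a function of the company's copies of $\mathrm{Obs}^b(S_1)$. On inputs $(0,b')$, it receives a function of the company's copies of $\mathrm{Obs}^{b'}(S_2)$, because it is not given the public entries $a_i$ for $i\in S_2$. By quietness, it outputs $0$ on $(1,0)$ and on $(0,1)$ except with probability $2c_1/3+o(1)$.

Lemma 4.1 gives OT on $I$, a contradiction. ∎

### C.4 Proofs of Theorems 4.5 and 4.6

*Proof of Theorem 4.5.* We first make the ensemble regular, in three steps.

1. An arbitrarily small perturbation makes all probabilities rational and leaves the ensemble $2\tau$-hidden.
2. The constant probes show that each marginal of $P_v$ is within total variation distance $\tau$ of the corresponding marginal of $B$, on average over $v$. Correct the two marginals in turn by maximal couplings. This preserves rationality and moves $P_v$ by at most $4\tau$ in $\ell_1$ on average. The ensemble is now $6\tau$-hidden.
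3. Mix $B$ and every $P_v$ with the uniform distribution, using a common rational weight in $[\tau,2\tau]$.

The result is $6\tau$-hidden and $\nu_0$-regular with $\nu_0=\tau2^{-L}$. The quantity to be bounded has changed by $O(n\tau)$, which is at most $\theta/2$ for large $C_1$.

Put $R_0=\lceil C'/\theta^2\rceil$ for a large universal $C'$, and
$$R=R_0C_0^{\lceil\log_2n\rceil}\le(n/\theta)^{O(1)}.$$
For large $C_1$, both hypotheses of Lemma 4.3 hold for this $R$, with $6\tau$ in place of $\tau$. So singletons are $R$-quiet, as is the empty set. By Lemma 4.4 and induction on $j\le\lceil\log_2n\rceil$, every set of size at most $2^j$ is $(R/C_0^j)$-quiet. In particular, $[n]$ is $R_0$-quiet.

Suppose $\mathbb E_v\mathrm{TV}(M_\kappa(P_v),M_\kappa(B))>\theta/2$ for infinitely many $\kappa$. There are finitely many Boolean functions of $v$ and the public output. So one of them distinguishes $\mathrm{Obs}^1([n])$ from $\mathrm{Obs}^0([n])$ with advantage more than $\theta/2$ infinitely often. Pass to a subsequence on which its acceptance probabilities converge, and threshold its average over $R_0$ copies. The advantage then exceeds $1/2$, which contradicts quietness. ∎

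*Proof of Theorem 4.6.* Put $\theta=\eta/5$, and take $\tau$ from Theorem 4.5. For large $C$ we have $\delta\le2^{-L}\tau^3\le\theta/|\mathcal O|$.

Suppose the conclusion fails for infinitely many $\kappa$. By compactness, $M_\kappa$ converges to a channel $M$ along a subsequence of these values. The output lies in both views. Applying Definition 2.1 to each half of a record gives
$$M(o\mid z)\le e^{2\epsilon}M(o\mid z')+2e^\epsilon\delta$$
for datasets $z,z'$ that differ in one record.

Let $M'$ run $M$ with probability $1-\theta$, and otherwise output a uniform element of $\mathcal O$. All its probabilities are at least $\theta/|\mathcal O|\ge\delta$. So they change by a factor of at most $\Gamma=3e^{2\epsilon}$ when one record changes. By Theorem 4.5, every $\tau$-hidden ensemble satisfies
$$\mathbb E_v\mathrm{TV}(M'(P_v),M'(B))\le(1-\theta)\theta<\theta.$$

Theorem 3.3 now gives an unconditionally $\epsilon'$-private protocol on at most $K^CL^3/\epsilon'^2$ records. For every $P$, its output law is within $3\theta$ of $M'(P)$, and hence within $4\theta$ of $M(P)$. For large $\kappa$ in the subsequence, it is within $5\theta=\eta$ of $M_\kappa(P)$ for every $P$. This is a contradiction. ∎

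Corollary 4.7 follows because the simulator's probability of an acceptable output is at least $p-\eta$.

### C.5 Proof of Theorem 4.8

Let $g_1,\dots,g_d$ and $h_1,\dots,h_d$ be the orthogonal functions, under distributions $\mu$ and $\nu$ respectively. We build an AND gate.

The parties publicly draw a uniform $v\in[d]$ and uniform signs $R_1,\dots,R_n$. With input $0$, the regulator draws each $A_i$ from $\mu$. With input $1$, it draws $A_i$ from $\mu$ conditioned on $g_v(A_i)=R_i$. The company does the same with $\nu$ and $h_v$. They run the audit, and output $1$ if it answers "fail".

Given $v$, the records are i.i.d. On input $(1,1)$ we have $\mathrm{Cov}(g_v,h_v)=1$. On the other inputs, each record has law $\mu\times\nu$. So the gate is correct with probability at least $2/3$.

Suppose the company inputs $0$, and let $V$ be its view of the audit. If the regulator inputs $1$, the $A_i$ are i.i.d. from $\mu$ and independent of $v$, and $R_i=g_v(A_i)$. If the regulator inputs $0$, then $(V,v)$ has the same law, but the signs are independent of it. We compare these cases by Lemma A.2.

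Write a test for step $i$ as $f=f_0+rf_1$, where $r$ is its last argument and $f_0,f_1$ depend on $(V,v,R_{<i})$. The difference of expectations in Lemma A.2 equals $\mathbb Ew(A_i)$, where
$$w(a)=\mathbb E_v\big[g_v(a)\,f_1\big(V,v,(g_v(A_j))_{j<i}\big)\big]$$
is an estimable function of $(V,A_{<i},a)$ with $|w|\le1$. For an independent $A'\sim\mu$, orthogonality gives
$$\mathbb Ew(A')=0,\qquad\mathbb Ew(A')^2=\mathbb Ef_1^2/d\le\mathbb Ef^2/d,$$
where the last expectation uses an independent uniform $r$.

By (3), Lemma A.2 applies with $\rho=(e^\epsilon-1)/\sqrt d$ and slack $2\delta$. So the company's two views are $\big(3(e^\epsilon-1)\sqrt{n/d}+2n\delta\big)$-indistinguishable. The same holds for the regulator.

Take the majority of a constant number of independent repetitions. For small $c$, this satisfies Lemma 4.1 with $I=\mathbb N$. ∎

### C.6 Proof of Theorem 4.9

Put $\Lambda=2/\alpha$ and $\tau=\alpha^2/210$. For $\|\lambda\|_1\le\Lambda$, define
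$$\mathcal L_P(Q,\lambda)=\mathrm{err}_P(Q)+\sum_{g,y}\big(\lambda_{g,y}\,\mathrm{viol}^P_{g,y}(Q)-\gamma|\lambda_{g,y}|\big).$$
This is linear in $Q$ and concave in $\lambda$. For each $B$, fix a saddle point $(\hat Q,\hat\lambda)$ of $\mathcal L_B$, and put $\phi_y=\sum_g\hat\lambda_{g,y}\,g/\Lambda$.

Let $\omega_B$ be uniform on seven probes: $1_y$ and $1_y\hat Q$ for $y\in\{0,1\}$ on the company's side, and $1,\phi_0,\phi_1$ on the regulator's side. Let $\mathcal T(B)$ consist of $\pm1/7$ times the functions
$$g1_y,\quad g1_y\hat Q,\quad1_y,\quad1_yh,\quad\phi_y1_yh\qquad(g\in\mathcal G,\ h\in\mathcal H,\ y\in\{0,1\}).$$
Run Algorithm 1 with $\beta=0.01$, and output the classifier $\hat Q$ associated with the final $B$. Theorem 3.1 gives privacy and the number of records. With probability $0.99$, each listed function has expectations under $P$ and $B$ that differ by at most $7\tau$.

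The map $(p,q,s)\mapsto pq/s$ is $1$-Lipschitz in $\ell_1$ on the convex set $0\le p,q\le s$. Also $\mathrm{err}(Q)=\mathbb E[1_0Q+1_1-1_1Q]$. Hence, for all $Q$ and $\lambda$,
$$|\mathcal L_P(\hat Q,\lambda)-\mathcal L_B(\hat Q,\lambda)|\le49\Lambda\tau,\qquad|\mathcal L_P(Q,\hat\lambda)-\mathcal L_B(Q,\hat\lambda)|\le56\Lambda\tau.$$
Let $Q^*$ be the best $\gamma$-fair classifier for $P$. The saddle point property gives
$$\max_\lambda\mathcal L_P(\hat Q,\lambda)\le\mathcal L_B(Q^*,\hat\lambda)+49\Lambda\tau\le\mathcal L_P(Q^*,\hat\lambda)+105\Lambda\tau\le\mathrm{err}_P(Q^*)+\alpha.$$
The left side equals $\mathrm{err}_P(\hat Q)+\Lambda\big(\max_{g,y}|\mathrm{viol}^P_{g,y}(\hat Q)|-\gamma\big)_+$. So the excess error is at most $\alpha$, and the excess violation is at most $(1+\alpha)/\Lambda\le\alpha$. ∎
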